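\documentclass{amsart}
\usepackage{amssymb,stmaryrd}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\newcommand{\HSeq}{\mathrel{\,\sslash\,}}
\newcommand{\Seq}{\Rightarrow}
\newcommand{\Emp}{({\Rightarrow})}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\Rule}[3]{\dfrac{#1}{#2}\;\text{\small #3}}
\let\phi\varphi

\title[A Short Proof of Cut-free Completeness for K, T, and D]
{A Short Proof of Cut-free Completeness for Relational Hypersequent
Calculi for K, T, and D}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Burns and Zach showed that the relational hypersequent calculi RK, RT,
and RD derive, without cut, every hypersequent valid on arbitrary,
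reflexive, and serial frames, respectively. Their proof builds a tree of
labelled hypersequents, and the construction changes with the logic. We
give a shorter, self-contained proof in which one definition of a finite
model serves for all three calculi. Its worlds are ordinary sequents,
obtained by maximizing the first component of an unprovable hypersequent
while the others are held fixed. A single fact about successors supplies
the witnesses for false boxed formulas, the refuting branch,
reflexivity, and seriality. The proof uses no labels, no reduction
procedure, and no completeness theorem for another calculus.
\end{abstract}

\maketitle

\section{Introduction}

A relational hypersequent is a list of sequents which describes a path
through a Kripke model, one sequent for each world on the path. Parisi
\cite{Parisi2017,Parisi2022}, building on Restall's system for S5
\cite{Restall2009}, used such lists to give calculi for several normal
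modal logics. The same structures appear as the 2-sequents of Masini
\cite{Masini1992} and the linear nested sequents of Lellmann
\cite{Lellmann2015}. The attraction of Parisi's calculi is that they
share their rules for~$\Box$. To pass from K to T or D, one adds a
single structural rule.

Parisi and Lellmann obtained completeness by simulating derivations of
ordinary sequent calculi. This gives completeness for sequents, and it
presupposes the completeness of the calculus being simulated. Gor\'e and
Lellmann \cite{GoreLellmann2019} treated a related calculus for tense
logic by extracting models from failed proof search. Burns and Zach
\cite{BurnsZach2021} proved the theorem that concerns us here: the
calculi RK, RT, and RD have cut-free derivations of all
\emph{hypersequents} valid on arbitrary, reflexive, and serial frames,
respectively. (See \cite[\S2.4]{Tanter2021} for the difference between
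the two kinds of completeness.) Theirs is the only proof of the full
theorem known to us. It labels the components of a hypersequent,
saturates them by a terminating system of reductions, generates a tree
of successor hypersequents, and verifies that equally labelled
components agree throughout the tree. For T it admits repeated labels
and a further reduction, and for D a further kind of successor.

All of this bookkeeping can be avoided. We enlarge only the \emph{first}
component of an unprovable hypersequent, as far as possible while the
whole remains unprovable. Then we pass the contents of its left-hand
boxes to the second component and discard the first. What remains is
still unprovable, so the step can be repeated. Since a world keeps no
record of its predecessors, there are no overlapping hypersequents whose
components have to agree.

The general method is old. Models made from saturated or maximal
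unprovable sequents, with the accessibility relation used below, are
familiar from the work of Sch\"utte \cite{Schutte1968}, Fitting
\cite{Fitting1983} (as consistency properties), and Takano
\cite{Takano2018}. Lahav \cite{Lahav2013} and Rooduijn
\cite{Rooduijn2021} use maximal unprovable hypersequents for calculi in
which the order of components is irrelevant. The block of $\Box$L
inferences in Proposition~\ref{succ} is the one by which the sequent
rule for K is simulated in \cite{Lellmann2015}. What we add is the
choice of maximality \emph{relative to a fixed tail}, and the
observation that with this choice Proposition~\ref{succ} produces both
the refuting branch and the frame conditions.

Section~\ref{sec:calculi} fixes the calculi and their semantics.
Section~\ref{sec:K} defines the model and proves completeness for RK,
and Section~\ref{sec:TD} shows that the same definition works for RT and
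RD. Section~\ref{sec:limits} locates the step that fails for the
structural rules for symmetry and transitivity.

\section{Relational hypersequents and their calculi}\label{sec:calculi}

The calculi and the semantics are those of \cite{BurnsZach2021}. As in
that paper, we work with formulas built from atoms by $\lnot$, $\land$,
and~$\Box$. The other connectives are covered in Remark~\ref{other}.

\begin{definition}
A \emph{sequent} $S$ is a pair $\Gamma_S \Seq \Delta_S$ of finite sets
of formulas, and $\Emp$ is the sequent with both sides empty. An
\emph{extension} of $S$ is a sequent $S'$ with $\Gamma_S \subseteq
\Gamma_{S'}$ and $\Delta_S \subseteq \Delta_{S'}$. A \emph{hypersequent}
is a nonempty finite list $S_1 \HSeq \dots \HSeq S_n$ of sequents, its
\emph{components}.
\end{definition}

We use $J$ for hypersequents, and $G$ and $H$ for finite lists of
sequents that may be empty. Table~\ref{rules} lists the axioms and rules
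of RK other than cut, which plays no role here. The calculus RT adds EC
to these rules, and RD adds Drop:
\[
\Rule{G \HSeq S \HSeq S \HSeq H}{G \HSeq S \HSeq H}{EC}
\qquad\qquad
\Rule{G \HSeq S \HSeq \Emp}{G \HSeq S}{Drop}
\]
From now on, \emph{provable} means derivable without cut.

\begin{table}[t]
\caption{RK without cut}\label{rules}
\centering
$\begin{array}{c@{\qquad}c}
\hline\hline\\[-1ex]
\multicolumn{2}{c}{\phi \Seq \phi \quad\text{\small Axiom}
\qquad\quad \Rule{J}{\Emp \HSeq J}{EWL}
\qquad\quad \Rule{J}{J \HSeq \Emp}{EWR}}\\[3.5ex]
\Rule{G \HSeq \Gamma \Seq \Delta \HSeq H}
     {G \HSeq \phi, \Gamma \Seq \Delta \HSeq H}{WL} &
\Rule{G \HSeq \Gamma \Seq \Delta \HSeq H}
     {G \HSeq \Gamma \Seq \Delta, \phi \HSeq H}{WR}\\[3.5ex]
\Rule{G \HSeq \Gamma \Seq \Delta, \phi \HSeq H}
     {G \HSeq \lnot\phi, \Gamma \Seq \Delta \HSeq H}{$\lnot$L} &
\Rule{G \HSeq \phi, \Gamma \Seq \Delta \HSeq H}
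     {G \HSeq \Gamma \Seq \Delta, \lnot\phi \HSeq H}{$\lnot$R}\\[3.5ex]
\Rule{G \HSeq \phi, \Gamma \Seq \Delta \HSeq H}
     {G \HSeq \phi \land \psi, \Gamma \Seq \Delta \HSeq H}{$\land$L$_1$} &
\Rule{G \HSeq \psi, \Gamma \Seq \Delta \HSeq H}
     {G \HSeq \phi \land \psi, \Gamma \Seq \Delta \HSeq H}{$\land$L$_2$}
\\[3.5ex]
\multicolumn{2}{c}{
\Rule{G \HSeq \Gamma \Seq \Delta, \phi \HSeq H \qquad
      G \HSeq \Gamma \Seq \Delta, \psi \HSeq H}
     {G \HSeq \Gamma \Seq \Delta, \phi \land \psi \HSeq H}{$\land$R}}
\\[3.5ex]
\Rule{G \HSeq \Gamma \Seq \Delta \HSeq \phi, \Lambda \Seq \Theta \HSeq H}
     {G \HSeq \Box\phi, \Gamma \Seq \Delta \HSeq \Lambda \Seq \Theta
      \HSeq H}{$\Box$L} &
\Rule{G \HSeq \Gamma \Seq \Delta \HSeq (\Seq \phi)}
     {G \HSeq \Gamma \Seq \Delta, \Box\phi}{$\Box$R}\\[3ex]
\hline\hline
\end{array}$
\end{table}

Two features of the rules will be used repeatedly. First, EWL, EWR, WL,
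and WR allow us to add formulas to any component and to attach arbitrary
components at either end of a hypersequent. We call this
\emph{weakening}. Second, commas denote unions of sets. So when a rule
introduces a formula that is already present, no new copy appears.

\begin{definition}
A Kripke model $\M = \langle W, R, V\rangle$ \emph{refutes} a sequent
$S$ at a world $w$ if every member of $\Gamma_S$ is true at $w$ and
every member of $\Delta_S$ is false at~$w$. It is a
\emph{counter-example} to $S_1 \HSeq \dots \HSeq S_n$ if it contains a
branch $w_1 R w_2 R \cdots R w_n$ of worlds, not necessarily distinct,
such that it refutes each $S_i$ at~$w_i$. A hypersequent is \emph{valid}
on a class of frames if no model on a frame in the class is a
counter-example to it.
\end{definition}

RK, RT, and RD are sound for arbitrary, reflexive, and serial frames,
respectively \cite[\S2]{BurnsZach2021}. We use this only in
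Example~\ref{example}.

\section{Cut-free completeness for RK}\label{sec:K}

Fix a calculus containing the axioms and rules of Table~\ref{rules}, and
a finite set $F$ of formulas closed under subformulas. Provability
refers to this calculus, and in the construction all sequents are made
up of formulas from~$F$. We define one model and show that it is a
counter-example to every unprovable hypersequent over~$F$.

\begin{definition}\label{maximal}
A sequent $w$ is \emph{$H$-maximal} if $w \HSeq H$ is unprovable, but
$w' \HSeq H$ is provable for every proper extension $w'$ of~$w$.
\end{definition}

There are only finitely many sequents over $F$. Hence, whenever $S \HSeq
H$ is unprovable, $S$ has an $H$-maximal extension.

\begin{definition}\label{model}
Let $\M = \langle W, R, V\rangle$, where
\begin{enumerate}
\item $W$ is the set of sequents that are $H$-maximal for some (possibly
  empty)~$H$;
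\item $w R v$ iff $\phi \in \Gamma_v$ whenever $\Box\phi \in \Gamma_w$;
\item $w \in V(p)$ iff $p \in \Gamma_w$.
\end{enumerate}
\end{definition}

The set $W$ is nonempty if some hypersequent over $F$ is unprovable,
which is the only case we need. Every $w \in W$ is itself unprovable,
since $w \HSeq H$ follows from $w$ by weakening. In particular,
$\Gamma_w \cap \Delta_w = \emptyset$, as otherwise $w$ would follow from
an axiom by weakening.

\begin{prop}\label{succ}
If $w \in W$ and $w \HSeq S \HSeq H$ is unprovable, then $S$ has an
$H$-maximal extension $v$ with $w R v$.
\end{prop}

\begin{proof}
Let $\Pi = \{\phi : \Box\phi \in \Gamma_w\}$, and let $S'$ be $\Pi,
\Gamma_S \Seq \Delta_S$. From $S' \HSeq H$ we can derive $w \HSeq S'
\HSeq H$ by weakening, and then $w \HSeq S \HSeq H$ by one application
of $\Box$L for each $\phi \in \Pi \setminus \Gamma_S$. These
applications leave $w$ unchanged, because $\Box\phi \in \Gamma_w$. So
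$S' \HSeq H$ is unprovable. Let $v$ be an $H$-maximal extension of~$S'$.
Then $v$ extends $S$, and $w R v$ because $\Pi \subseteq \Gamma_v$.
\end{proof}

\begin{prop}\label{truth}
For every $w \in W$, each $\phi \in \Gamma_w$ is true at $w$ in $\M$,
and each $\phi \in \Delta_w$ is false at~$w$.
\end{prop}

\begin{proof}
We use induction on $\phi$, for all worlds at once. Let $w = (\Gamma
\Seq \Delta)$ be $H$-maximal. For atoms, the claim follows from the
definition of $V$ and $\Gamma \cap \Delta = \emptyset$.

If $\lnot\psi \in \Gamma$, then $w \HSeq H$ follows from $\Gamma \Seq
\Delta, \psi \HSeq H$ by $\lnot$L. That premise is therefore unprovable,
and maximality gives $\psi \in \Delta$. In the same way, $\lnot$R shows
that $\lnot\psi \in \Delta$ implies $\psi \in \Gamma$, and $\land$L$_1$
and $\land$L$_2$ show that $\psi \land \theta \in \Gamma$ implies $\psi,
\theta \in \Gamma$. If $\psi \land \theta \in \Delta$, then $w \HSeq H$
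follows by $\land$R from $\Gamma \Seq \Delta, \psi \HSeq H$ and $\Gamma
\Seq \Delta, \theta \HSeq H$. One of these is unprovable, so $\psi \in
\Delta$ or $\theta \in \Delta$. In all four cases the induction
hypothesis gives the required truth value.

If $\Box\psi \in \Gamma$ and $w R v$, then $\psi \in \Gamma_v$, so
$\psi$ is true at $v$ by the induction hypothesis. Thus $\Box\psi$ is
true at~$w$.

If $\Box\psi \in \Delta$, then $w \HSeq (\Seq \psi)$ is unprovable,
since $w$ follows from it by $\Box$R. Proposition~\ref{succ} gives a
world $v$ with $w R v$ and $\psi \in \Delta_v$. By the induction
hypothesis $\psi$ is false at $v$, so $\Box\psi$ is false at~$w$.
\end{proof}

\begin{prop}\label{branch}
$\M$ is a counter-example to every unprovable hypersequent $S_1 \HSeq
\dots \HSeq S_n$ over~$F$.
\end{prop}

\begin{proof}
Let $H_i$ be $S_{i+1} \HSeq \dots \HSeq S_n$, so that $H_n$ is empty.
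Choose an $H_1$-maximal extension $w_1$ of~$S_1$. If $i < n$ and $w_i$
is $H_i$-maximal, then $w_i \HSeq S_{i+1} \HSeq H_{i+1}$ is unprovable,
and Proposition~\ref{succ} gives an $H_{i+1}$-maximal extension
$w_{i+1}$ of $S_{i+1}$ with $w_i R w_{i+1}$. This yields a branch $w_1,
\dots, w_n$. Since $w_i$ extends $S_i$, Proposition~\ref{truth} shows
that $\M$ refutes $S_i$ at~$w_i$.
\end{proof}

\begin{cor}\label{K}
Every hypersequent valid on all frames has a cut-free derivation in RK.
\end{cor}

\begin{proof}
If $J$ has no such derivation, apply Proposition~\ref{branch} to RK,
taking for $F$ the set of subformulas of formulas in~$J$.
\end{proof}

\begin{example}\label{example}
To see why the tail $H$ appears in Definition~\ref{maximal}, let $\chi$
be $\lnot\Box p \land \lnot\Box q$, let $F$ be the set of its
subformulas, and consider $(\Seq \chi) \HSeq (\Seq p)$ in RK. If we
enlarged the first component without regard to the second, we might
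choose the unprovable sequent $\Box p \Seq \chi, \lnot\Box p$. No world
extending it has a successor at which $p$ is false. The tail excludes
this choice, since $(\Box p \Seq) \HSeq (\Seq p)$ is provable. One
$(\Seq p)$-maximal extension of $\Seq \chi$ is
\[
w_1 = (p, q, \Box q, \lnot\Box p \Seq \chi, \lnot\Box q, \Box p).
\]
The proof of Proposition~\ref{succ} now discards $w_1$ and continues
with $q \Seq p$. One maximal extension of this, for the empty tail, is
\[
w_2 = (q, \Box q, \lnot\Box p \Seq \chi, \lnot\Box q, \Box p, p).
\]
Then $w_1, w_2$ is the required branch. To check that $w_1 \HSeq (\Seq
p)$ and $w_2$ are unprovable, apply soundness to a model with two worlds
and the universal relation, where $q$ holds at both worlds and $p$ only
at the first. Both sequents are maximal because each contains every
member of~$F$.
\end{example}

\section{Cut-free completeness for RT and RD}\label{sec:TD}

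The construction already applies to RT and RD. It remains to see that
their structural rules give $R$ the right properties.

\begin{prop}\label{frames}
If the calculus contains EC, then $R$ is reflexive. If it contains Drop,
then $R$ is serial.
\end{prop}

\begin{proof}
Let $w$ be $H$-maximal. In the presence of EC, $w \HSeq w \HSeq H$ is
unprovable. By Proposition~\ref{succ}, $w$ has an $H$-maximal extension
$v$ with $w R v$. Since $w$ is already $H$-maximal, $v = w$.

In the presence of Drop, $w \HSeq \Emp$ is unprovable, because $w$ is.
By Proposition~\ref{succ}, there is a world $v$ with $w R v$.
\end{proof}

\begin{thm}[Burns and Zach]\label{main}
Every hypersequent valid on all frames, on all reflexive frames, or on
all serial frames has a cut-free derivation in RK, RT, or RD,
respectively.
\end{thm}

\begin{proof}
For RK this is Corollary~\ref{K}. Suppose $J$ is unprovable in RT or in
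RD, and form $\M$ for that calculus and the set of subformulas of
formulas in~$J$. By Proposition~\ref{branch}, $\M$ is a counter-example
to~$J$. By Proposition~\ref{frames}, it is reflexive or serial,
respectively.
\end{proof}

The proof gives two further pieces of information. The counter-example
has at most $3^{|F|}$ worlds, however many components $J$ has, because
the two sides of a world are disjoint. Also, Theorem~\ref{main} remains
true if the logical rules, EC, and Drop may be applied only with $G$
empty. We have used no other instances of them, so ``provable'' may be
read in this restricted sense throughout.

\begin{remark}\label{other}
Theorem~\ref{main} also holds if $\lor$ and $\to$ are primitive with
their usual rules, and $\Diamond$ is primitive with the mirror images of
the rules for~$\Box$. For $\lor$ and $\to$, the maximality argument in
Proposition~\ref{truth} applies as it stands. A disjunction in $\Gamma$
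has a disjunct in $\Gamma$, and a disjunction in $\Delta$ has both
disjuncts in~$\Delta$. If $\psi \to \theta \in \Gamma$, then $\psi \in
\Delta$ or $\theta \in \Gamma$, and if $\psi \to \theta \in \Delta$,
then $\psi \in \Gamma$ and $\theta \in \Delta$.

For $\Diamond$, let $w R v$ require in addition that $\phi \in \Delta_v$
whenever $\Diamond\phi \in \Delta_w$. In Proposition~\ref{succ}, add
these formulas $\phi$ to the right side of $S'$ and remove them by
$\Diamond$R. In Proposition~\ref{truth}, the case $\Diamond\psi \in
\Delta$ follows from the new clause for~$R$. If $\Diamond\psi \in
\Gamma$, then $w \HSeq (\psi \Seq)$ is unprovable by $\Diamond$L, and
Proposition~\ref{succ} gives a successor $v$ with $\psi \in \Gamma_v$.
The proofs of Propositions~\ref{branch} and~\ref{frames} are unchanged.
\end{remark}

\section{Limits of the method for B and 4}\label{sec:limits}

Parisi's rule Sym, for symmetry, reverses a hypersequent. His rule EW,
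for transitivity, inserts an empty component at any position. Burns and
Zach asked whether the resulting calculi are cut-free complete. Tanter
\cite{Tanter2021} showed that RK${}+{}$Sym and RK${}+{}$EW, with or
without EC, all fail to be cut-free complete for hypersequents.
Section~\ref{sec:K} applies to these calculi too, so what fails is the
analogue of Proposition~\ref{frames}: for some $F$, the relation $R$ is
not symmetric, or not transitive.

Burns and Zach \cite[\S5]{BurnsZach2021} point out that transitivity can
instead be handled by a rule that mentions~$\Box$. Our proof
accommodates their rule, and needs it only for adjacent components:
\[
\Rule{G \HSeq \Gamma \Seq \Delta \HSeq \Box\phi, \Lambda \Seq \Theta
      \HSeq H}
     {G \HSeq \Box\phi, \Gamma \Seq \Delta \HSeq \Lambda \Seq \Theta
      \HSeq H}{Tran}
\]

\begin{prop}
In the language with $\lnot$, $\land$, and $\Box$, the extensions of RK,
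RT, and RD by Tran derive without cut all hypersequents valid on
transitive, reflexive transitive, and serial transitive frames,
respectively.
\end{prop}

\begin{proof}
Put $\Pi_w = \{\phi, \Box\phi : \Box\phi \in \Gamma_w\}$, and redefine
$w R v$ as $\Pi_w \subseteq \Gamma_v$. This relation is transitive,
since $w R v$ implies $\Pi_w \subseteq \Pi_v$. Proposition~\ref{succ}
holds with $\Pi_w$ in place of $\Pi$ in its proof, as each member of
$\Pi_w \setminus \Gamma_S$ can be removed by $\Box$L or Tran.
Propositions~\ref{truth}, \ref{branch}, and~\ref{frames} use only one
further fact about $R$, namely that $w R v$ and $\Box\phi \in \Gamma_w$
imply $\phi \in \Gamma_v$. This still holds, so we conclude as in
Theorem~\ref{main}.
\end{proof}

\section{Conclusion}

Apart from the usual propositional cases, the cut-free completeness of
RK, RT, and RD comes down to four applications of
Proposition~\ref{succ}. Applied to $w \HSeq (\Seq \psi)$, it finds a
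witness for a false boxed formula. Applied along the given hypersequent,
it finds the refuting branch. Applied to the premises of EC and Drop, it
shows that the model is reflexive and serial, respectively. The
completeness proof is thus modular in the same way as the calculi: the
definition of the model stays fixed, and each of the two structural
rules contributes its own frame condition.

\end{document}
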